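\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{latexsym}

\numberwithin{equation}{section}
\parskip \baselineskip
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
{\Large \bf On universal model extensions based on randomly stopped extremes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

Randomly stopped maxima and their inverses, the maxprecursors, transform a cdf through the pgf of the stopping variable and through the inverse of that pgf. We determine what can be reached by using them repeatedly. For an arbitrary stopping model on the positive integers there are only two possibilities. If its pgfs commute, repeated use adds at most one parameter, a shift on a link scale. Otherwise two of its members are already universal: starting from any distribution $F$, their maxima and maxprecursors approximate in total variation every distribution that is absolutely continuous with respect to $F$. In particular, two non-commuting pgfs vanishing at $0$ always generate a dense group of increasing homeomorphisms of $[0,1]$, which answers a question of Akhmedov. The maxima, minima and precursors of a single stopping variable $N$ that is not auto-reversible are also universal, provided that $\Pr(N=1)>0$ or $E[N]<\infty$, and an example shows that this proviso cannot be dropped. Among the stopping models that accumulate at the constant $1$, those made of geometric variables are the only ones whose maxima, minima and precursors are not universal.

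\section{Introduction}

In reliability, hydrology and actuarial science, statistical models are often enlarged by passing from a random variable to the maximum or the minimum of a random number of copies of it. If the enlarged model is still too rigid, the operation can be repeated. One would like to know how much is gained by doing so, and which distributions will remain out of reach.

Marshall and Olkin (1997) shows that under geometric stopping nothing is gained after the first step, and suggests that this stability is peculiar to the geometric model. Valero and Ginebra (2025) introduces the inverses of randomly stopped extremes, called precursors, and uses them to build extensions from any stopping model. It finds stable extensions that are not geometric, and proves that the pgfs of a smooth uniparametric stopping model closed under composition commute. Valero and Ginebra (2026) extends this to smooth connected models of any finite dimension, so that a model of this kind with non-commuting pgfs cannot be closed under composition. Commuting pgfs also govern the stability of randomly stopped sums; see Sarantsev (2026).

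These results describe the stable case, which is exceptional. In the usual case, which includes Poisson and logarithmic stopping, they do not tell where repeated extension leads. It could conceivably lead to a great variety of large models, each keeping some constraint on shape inherited from the stopping model.

Here it is proved that, once precursors are allowed, there is no such variety. If two pgfs fail to commute, then the corresponding maxima and maxprecursors, applied a finite number of times, bring any initial distribution arbitrarily close to any distribution that is absolutely continuous with respect to it (Theorem 1). Nothing is assumed about moments, supports, dimension or smoothness, and no parameter needs to be tuned. One only chooses the order in which four fixed operations are applied.

The same alternative holds when maxima are combined with minima, as long as one of the two stopping variables has mass at $1$ or a finite mean (Theorem 2), and it can fail otherwise (Theorem 3). This yields a sense in which the suggestion of Marshall and Olkin is right (Theorem 4).

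These are statements about groups of maps of an interval. Akhmedov and Cohen (2015) proves that a generic pair of increasing homeomorphisms of $[0,1]$ generates a dense group, and Cai (2023) constructs finite sets of maps whose compositions are universal approximators. Neither result decides the matter for a given pair. Question 4 in Akhmedov (2013) asks whether $(t+t^2)/2$ and $(t+2t^2)/3$ generate a dense group. Both are pgfs, and Theorem 1 shows that they do. We know of no earlier answer.

The idea of finding flows of vector fields in the closure of a group of analytic maps comes from Shcherbakov (1982) and Nakai (1994), and the rescaling at an attracting fixed point used in Appendix 1 follows Rebelo (1999) and Loray and Rebelo (2003). Giblin and Markovic (2006) gives a related classification for groups acting on the circle. The results of Shcherbakov and Nakai are local, and concern maps that are analytic and invertible at a common fixed point. Here one needs a conclusion on the whole interval, for pgfs whose derivative may vanish at $0$ and for conjugates of pgfs that may not be differentiable there.

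Section 2 sets up the problem, and Section 3 gives sufficient conditions for universality. Section 4 deals with maxima, Section 5 with maxima and minima together, and Section 6 with examples. The longer proofs are in three appendices.

\section{Statistical models based on repeated extremes and precursors}

\subsection{The groups generated by a stopping model}

A \emph{stopping variable} is a random variable $N$ on the positive integers, and a \emph{stopping model}, $\mathcal{N}$, is any non-empty family of them. We write $h_N$ for the pgf of $N$, $\overline{h}_N(t)=1-h_N(1-t)$ for its conjugate, and $N_I$ for the constant $1$. If $X$ has cdf $F$, then its $N$-stopped maximum, $N$-stopped minimum, $N$-maxprecursor and $N$-minprecursor have cdfs
$$ h_N\circ F, \qquad \overline{h}_N\circ F, \qquad h_N^{-1}\circ F, \qquad \overline{h}_N^{-1}\circ F. $$
Letting $N$ range over $\mathcal{N}$ and $F$ over a statistical model gives the four basic transformations $max_{\mathcal{N}}$, $min_{\mathcal{N}}$, $max^{-1}_{\mathcal{N}}$ and $min^{-1}_{\mathcal{N}}$ of Valero and Ginebra (2025). As in that paper, $(N,N^*)$ is \emph{extreme reversible} if $\overline{h}_N^{-1}=h_{N^*}$, and $N$ is \emph{auto-reversible} if $\overline{h}_N^{-1}=h_N$, a condition that goes back to Shaked (1975).

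Let $\mathcal{A}$ be the group of increasing real analytic diffeomorphisms of $(0,1)$, extended to $[0,1]$ by continuity. For its elements, products and powers stand for compositions, fixed points always mean fixed points in $(0,1)$, and $\langle f,g\rangle$ is the group generated by $f$ and $g$. Both $h_N$ and $\overline{h}_N$ belong to $\mathcal{A}$. If $N\ne N_I$ they have no fixed points, because $h_N(t)<t<\overline{h}_N(t)$.

\begin{definition}
Given a stopping model $\mathcal{N}$, let $G_{\mathcal{N}}$ be the group generated by all the $h_N$ with $N\in\mathcal{N}$, and let $G^{\pm}_{\mathcal{N}}$ be the group generated by all the $h_N$ and all the $\overline{h}_N$.
\end{definition}

Using $max_{\mathcal{N}}$ and $max^{-1}_{\mathcal{N}}$ on a model $\mathcal{X}$, any number of times and in any order, produces the model $\{w\circ F: w\in G_{\mathcal{N}},\ F\in\mathcal{X}\}$. Using all four transformations does the same with $G^{\pm}_{\mathcal{N}}$.

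If $\mathcal{N}$ contains $N_I$ or is closed under pgf composition, then $G_{\mathcal{N}}$ is also generated by the maps $h_{N_2}h_{N_1}^{-1}$ with $N_1,N_2\in\mathcal{N}$. In these two cases the model above is the one obtained by iterating the combined extension $max_{\mathcal{N}}(max^{-1}_{\mathcal{N}}(\cdot))$.

\subsection{Universal groups and groups of shifts}

\begin{definition}
A subgroup $G$ of $\mathcal{A}$ is universal if, for every compact interval $J\subset(0,1)$ and every $C^1$ map $\gamma:J\to(0,1)$ with $\gamma'>0$, there are $w_n\in G$ such that $w_n\to\gamma$ in $C^1(J)$, that is, $w_n\to\gamma$ and $w_n'\to\gamma'$ uniformly on $J$.
\end{definition}

\begin{proposition}
If $G$ is universal, then:
\begin{enumerate}\vspace{-.3cm}
\item every continuous non-decreasing map of $[0,1]$ onto itself is a uniform limit of elements of $G$, and
\item for every cdf $F$, the closure in total variation of $\{w\circ F: w\in G\}$ is the set of all distributions absolutely continuous with respect to $F$.
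\end{enumerate}\vspace{-.3cm}
\end{proposition}
{\sl Proof:} Let $\gamma$ be a cdf on $[0,1]$ with a continuous positive density, and take $w_n\in G$ within $1/n$ of $\gamma$ in $C^1([1/n,1-1/n])$. By Scheff\'e's lemma, $\int_0^1|w_n'-\gamma'|\to0$. Hence $\{w':w\in G\}$ is dense in $L^1$ among all probability densities on $[0,1]$. The first statement follows, because absolutely continuous cdfs are uniformly dense among continuous ones.

Let $F^{-1}$ be the quantile function. Then $w\circ F$ is the cdf of $F^{-1}(U)$ when $U$ has density $w'$, and so it is absolutely continuous with respect to $F$, a property preserved by limits in total variation. Conversely, the distribution with density $q$ with respect to $F$ is that of $F^{-1}(U)$ when $U$ has density $q\circ F^{-1}$, and applying $F^{-1}$ does not increase total variation distances.
\hfill{$\square$}

At the opposite end are the groups that add at most one parameter.

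\begin{definition}
A link is a decreasing analytic diffeomorphism $L$ of $(0,1)$ onto $\mathbb{R}$. For $g\in\mathcal{A}$ we write $g_L=L\circ g\circ L^{-1}$, and we call $g$ an $L$-shift if $g_L(x)=x+\eta$ for some constant $\eta$.
\end{definition}

The Marshall-Olkin extension consists of the shifts for the link $\log((1-t)/t)$. Note that $x=L(t)\to\infty$ corresponds to $t\to0$, and that by Proposition 1 a commutative group is never universal.

We use two classical results (Milnor, 2006, Theorems 8.2 and 9.1). Let $f$ be real analytic near $0$, with $f(0)=0$. If $\lambda=f'(0)\in(0,1)$, Koenigs' theorem gives a real analytic $K$ near $0$ with $K(0)=0$, $K'(0)=1$ and $K(f(t))=\lambda K(t)$. If $f(t)=ct^k+\cdots$ with $c>0$ and $k\ge2$, B\"ottcher's theorem gives a real analytic $\beta$ near $0$ with $\beta(0)=0$, $\beta'(0)>0$ and $\beta(f(t))=\beta(t)^k$.

When $f=h_N$ with $N\neq N_I$, one has $f^n(t)\to0$ for all $t<1$. The functional equations then extend $K$ to an analytic diffeomorphism of $(0,1)$ onto $(0,\infty)$, and $\beta$ to one of $(0,1)$ onto itself. Therefore $h_N$ is a shift for the link
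\begin{equation}\label{links}
L=-\log K \ \ \mbox{if } \Pr(N=1)>0, \qquad L=\log(-\log\beta) \ \ \mbox{if } \Pr(N=1)=0.
\end{equation}
In the first case the function $\rho=K/K'$ is analytic at $0$, with $\rho(t)=t+O(t^2)$, and for any $g\in\mathcal{A}$,
\begin{equation}\label{slope}
g_L'(x)=\frac{\rho(t)\,g'(t)}{\rho(g(t))}, \qquad x=L(t).
\end{equation}

\section{Sufficient conditions for universality}

The following criterion is proved in Appendix 1.

\begin{proposition}
Let $G$ be a subgroup of $\mathcal{A}$ generated by maps without fixed points. Assume that:
\begin{enumerate}\vspace{-.3cm}
\item[(A1)] for every compact interval $J$ and every non-empty open interval $U$ in $(0,1)$, some $v\in G$ satisfies $v(J)\subset U$,
\item[(A2)] some $w\in G$ has a fixed point $p$ with $w'(p)<1$, and
\item[(A3)] some sequence in $G\setminus\{id\}$ converges to the identity in $C^1$ on a non-degenerate interval.
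\end{enumerate}\vspace{-.3cm}
Then $G$ is universal.
\end{proposition}

The next result reduces these conditions to the behavior of one derivative in one tail.

\begin{proposition}
Let $f,g\in\mathcal{A}$ have no fixed points, and let $L$ be a link such that $f$ is an $L$-shift and $g_L'(x)\ne1$ for all large $x$. Then:
\begin{enumerate}\vspace{-.3cm}
\item $G=\langle f,g\rangle$ satisfies (A1) and (A2);
\item if there are $x_n\to\infty$ and $\delta>0$ such that $g_L'(x_n+s)$ converges uniformly on $|s|\le\delta$ to a positive function, then $G$ is universal. In particular, $G$ is universal if $g_L'$ has a finite positive limit at $\infty$.
\end{enumerate}\vspace{-.3cm}
\end{proposition}
{\sl Proof:} Conditions (A1)--(A3) can be checked on the scale $x=L(t)$, so we work there and drop the subscript $L$. Replacing $f$ by its inverse if needed, $f(x)=x+\tau$ with $\tau>0$.

For the first part one can also replace $g$ by its inverse, and assume that $g'<1$ on $[x_0,\infty)$. We claim that every orbit of $G$ is dense. The closure of an orbit is invariant under $G$, and so it is $\tau$-periodic. If it were not $\mathbb{R}$, its complement would have a component of maximal length. Translate this component by a multiple of $\tau$ so large that its preimage under $g$ lies in $[x_0,\infty)$. That preimage is a longer component, which is a contradiction.

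Let $J$ have length $\ell$, and let $\theta<1$ be the maximum of $g'$ on $[x_0,x_0+\tau+\ell]$. Any interval of length at most $\ell$ is moved into this window by a power of $f$. Alternating such moves with $g$ gives $v_j\in G$ with $v_j'\le\theta^j$ on $J$, and a last power of $f$ makes $v_j(J)$ meet $[0,\tau]$. Along a subsequence, $v_j(J)$ shrinks to a point $y$. Given $U$, choose $u\in G$ with $u(y)\in U$. For large $j$ in the subsequence, $uv_j(J)\subset U$ and $(uv_j)'<1$ on $J$. This proves (A1), and taking $U\subset J$ proves (A2).

For the second part, write $x_n=a_n\tau+r_n$ and $g(x_n)=b_n\tau+r_n^*$, with $a_n,b_n$ integers and $r_n,r_n^*\in[0,\tau)$. Along a subsequence $a_n$ is strictly increasing and $r_n$ and $r_n^*$ converge. Then $v_n=f^{-b_n}gf^{a_n}$ converges in $C^1$, on an interval around $\lim r_n$, to a map with positive derivative. Hence $v_n^{-1}v_{n+1}\to id$ in $C^1$ on a smaller interval.

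If $v_n=v_{n+1}$, then $g(x+a\tau)=g(x)+b\tau$ for all $x$, with integers $a>0$ and $b$. When $a=b$, Rolle's theorem gives $g'=1$ at arbitrarily large points. When $a\ne b$, the function $g(x)-x$ changes sign and $g$ has a fixed point. Both are excluded, so (A3) holds and Proposition 2 applies.
\hfill{$\square$}

\section{When are maxima and their precursors universal?}

\begin{theorem}
For any stopping model $\mathcal{N}$, exactly one of the following holds:
\begin{enumerate}\vspace{-.3cm}
\item there is a link $L$ such that every $h_N$ with $N\in\mathcal{N}$ is an $L$-shift;
\item there are $N_1,N_2\in\mathcal{N}$ such that $\langle h_{N_1},h_{N_2}\rangle$ is universal.
\end{enumerate}\vspace{-.3cm}
In particular, the pgfs of any two stopping variables either commute or generate a universal group.
\end{theorem}
{\sl Proof:} The two cases exclude each other, because $L$-shifts commute. The identity is a shift for every link, so $N_I$ can be discarded. Choose $N_1\in\mathcal{N}$, with $\Pr(N_1=1)>0$ if that is possible. Let $f=h_{N_1}$, and let $L$ be its link in (\ref{links}). Take any $N_2\in\mathcal{N}$, and write $g(t)=h_{N_2}(t)=ct^l+\cdots$ with $c>0$. By Proposition 3 it is enough to show that either $g$ is an $L$-shift, or $g_L'$ has a finite positive limit and differs from $1$ for large $x$.

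If $\Pr(N_1=1)>0$, the right hand side of (\ref{slope}) is an analytic function of $t$ on $[0,1)$, with value $l$ at $0$. Either it is identically $1$, and $g$ is an $L$-shift, or it differs from $1$ for all small $t>0$.

If $\Pr(N_1=1)=0$, write $\beta\circ g\circ\beta^{-1}(z)=z^le^{-A(z)}$, where $A$ is analytic on $[0,1)$. With $y=e^x$ and $z=e^{-y}$ one has $g_L(x)=\log(ly+A(z))$, and so
$$ g_L'(x)-1=-\frac{A(z)+yzA'(z)}{ly+A(z)}, $$
which tends to $0$ as $x\to\infty$. If $A\equiv0$, then $g$ is an $L$-shift. Otherwise $A(z)=az^j(1+O(z))$ with $a\ne0$ and $j\ge0$. The numerator is then $az^j(1+jy)(1+o(1))$, which does not vanish for large $x$.
\hfill{$\square$}

Conjugating by $t\mapsto1-t$ gives the same theorem for minima and minprecursors.

In the first case of Theorem 1, every cdf obtained from $F$ has the form $L^{-1}(L(F)+\eta)$, however many steps are used. In the second case, Proposition 1 applies. To state what this means for invariant models, call a model $\mathcal{Y}$ \emph{restrictive} if some distribution that is absolutely continuous with respect to a member of $\mathcal{Y}$ lies outside the closure of $\mathcal{Y}$ in total variation. This is a very weak requirement. It is met by the normal and the Weibull models, but also by the model of all unimodal densities.

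\begin{corollary}
For any stopping model $\mathcal{N}$, there is a restrictive model mapped into itself by both $max_{\mathcal{N}}$ and $max^{-1}_{\mathcal{N}}$ if, and only if, the pgfs of $\mathcal{N}$ commute.
\end{corollary}
{\sl Proof:} Necessity follows from Theorem 1 and Proposition 1. If the pgfs commute, they are $L$-shifts for some $L$. Regard the elements $w$ of $G_{\mathcal{N}}$ as cdfs on $[0,1]$. They form an invariant model, which is restrictive because $L(w(1/3))-L(w(2/3))$ is the same for all of them.
\hfill{$\square$}

\section{What happens when maxima and minima are combined?}

\subsection{One stopping variable for maxima and one for minima}

This case is harder, because the behavior of $\overline{h}_M$ at $0$ reflects the tail of $M$, which can be very irregular. The next two results are proved in Appendices 2 and 3.

\begin{theorem}
Let $N$ and $M$ be stopping variables, at least one of which has positive probability at $1$ or a finite mean. Then either $h_N$ and $\overline{h}_M$ commute, or $\langle h_N,\overline{h}_M\rangle$ is universal.

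If $\Pr(N=1)>0$ or $E[N]<\infty$, then $\langle h_N,\overline{h}_N\rangle$ is universal if, and only if, $N$ is not auto-reversible.
\end{theorem}

\begin{theorem}
There is a stopping variable $N$, with $\Pr(N=1)=0$ and $E[N]=\infty$, such that $h_N$ and $\overline{h}_N$ do not commute and $\langle h_N,\overline{h}_N\rangle$ has an orbit that is not dense in $(0,1)$. In particular, this group is not universal.
\end{theorem}

\subsection{What is special about geometric stopping?}

We say that $\mathcal{N}$ \emph{accumulates at $N_I$} if it contains variables $N_n\ne N_I$ with $\Pr(N_n=1)\to1$. The geometric, logarithmic and zero-truncated Poisson models all do. We count $N_I$ as geometric.

\begin{theorem}
If $\mathcal{N}$ accumulates at $N_I$, then either all its members are geometric, or $G^{\pm}_{\mathcal{N}}$ is universal.
\end{theorem}
{\sl Proof:} Assume that $G^{\pm}_{\mathcal{N}}$ is not universal. Take $N_n\in\mathcal{N}$ with $p_n=\Pr(N_n=1)\in(0,1)$ and $p_n\to1$, and let $K$ be the Koenigs function of $h_{N_1}$. By the proof of Theorem 1, every pgf in $\mathcal{N}$ has the form $K^{-1}(pK)$, where $p$ is its derivative at $0$. Hence, for $0<t<1$,
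$$ \frac{t-h_{N_n}(t)}{1-p_n}\to\rho(t), \qquad \frac{h_{N_n}^{-1}(t)-t}{1-p_n}\to\rho(t). $$
The first quotient equals $t-\sum_{i\ge2}\Pr(N_n=i\mid N_n\ge2)\,t^i$. Passing to a subsequence along which all its coefficients converge gives $\rho(t)=t-\sum_{i\ge2}c_it^i$, with $c_i\ge0$ and $\sum c_i\le1$. By Theorem 2 each $N_n$ is auto-reversible, so the second quotient at $t$ equals the first one at $1-t$. Therefore $\rho(t)=\rho(1-t)$.

Let $r\ge1$ be the radius of convergence of the series. If $r$ were finite, this symmetry would continue $\rho$ analytically to the disk $|z-1|<r$, which contains the point $r$. That contradicts Pringsheim's theorem, by which a power series with non-negative coefficients is singular at its radius of convergence. So $\rho$ is entire, and $\rho(1+s)=\rho(-s)$ reads
$$ \sum_{i\ge2}c_i\left[(1+s)^i-(-s)^i\right]=1+2s. $$
For $s>0$ each bracket is at least $s^{i-1}$. Letting $s\to\infty$ gives $c_i=0$ for $i\ge3$, and then $c_2=1$. Thus $\rho(t)=t(1-t)$ and $K(t)=t/(1-t)$, and $K^{-1}(pK(t))=pt/(1-(1-p)t)$ is geometric.
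\hfill{$\square$}

Hence, among stopping models that accumulate at $N_I$, only geometric stopping lets a restrictive model be invariant under the four basic transformations. Voorn (1987) reaches geometric stopping under the same accumulation condition, from the assumption that maxima and minima preserve the type of a distribution. The condition cannot be omitted, as the commuting auto-reversible models in Example 6.3 of Valero and Ginebra (2025) show.

That paper also remarks that the geometric model is the only one known to be closed under pgf composition, auto-reversible, and to contain $N_I$. Within its uniparametric class there is no other. By its Theorems 1 and 2 such a model accumulates at $N_I$ and has a commutative $G^{\pm}_{\mathcal{N}}=G_{\mathcal{N}}$, so Theorem 4 applies.

\section{Examples of universal extensions}

\textbf{Example 6.1:} Let $f(t)=(t+t^2)/2$ and $g(t)=(t+2t^2)/3$. The coefficient of $t^2$ is $7/18$ in $f\circ g$ and $1/3$ in $g\circ f$. By Theorem 1 and Proposition 1, $\langle f,g\rangle$ is uniformly dense among the increasing homeomorphisms of $[0,1]$. This answers Question 4 in Akhmedov (2013).

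\textbf{Example 6.2:} The zero-truncated Poisson model, with pgfs $(e^{\alpha t}-1)/(e^{\alpha}-1)$, contains $N_I$ as its member with $\alpha=0$. Its pgfs do not all commute, because that would make $\Pr(N=2)/(\Pr(N=1)\Pr(N>1))$ constant, and it is not (Valero and Ginebra, 2025, Appendix 1). Iterating the combined extension $max_{\mathcal{N}}(max^{-1}_{\mathcal{N}}(\cdot))$ on a single normal distribution therefore gives a family of densities that is dense in $L^1$ among all densities on $\mathbb{R}$.

\textbf{Example 6.3:} Fix $\alpha>0$, let $N$ be zero-truncated Poisson$(\alpha)$, and let $N^*$ be logarithmic with $p=1-e^{-\alpha}$. Since $\Pr(N=1)E[N]=(\alpha/(2\sinh(\alpha/2)))^2\ne1$, the variable $N$ is not auto-reversible, and $\langle h_N,\overline{h}_N\rangle$ is universal. The pair $(N,N^*)$ is extreme reversible, so the precursors for $N$ are ordinary extremes for $N^*$. Consequently, nested series and parallel systems of i.i.d.\ exponential components, with block sizes distributed as $N$ or as $N^*$, approximate in total variation every lifetime distribution with a density.

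\textbf{Example 6.4:} Theorem 2 with $N$ equal to the constant $2$ shows that finite sequences of the four operations
$$ F\mapsto F^2, \qquad F\mapsto\sqrt{F}, \qquad F\mapsto1-(1-F)^2, \qquad F\mapsto1-\sqrt{1-F}, $$
where the powers are ordinary ones, approximate in total variation every distribution that is absolutely continuous with respect to $F$.

\section{Final comments}

Repeated use of maxima and maxprecursors either adds at most one parameter to a model, or removes in the limit every restriction other than absolute continuity. Which of the two happens depends only on whether the pgfs commute.

Precursors are essential for this. Compositions of pgfs are convex, so maxima alone cannot be universal. Adding minima is not always enough either, because both $t^2$ and $1-(1-t)^2$ increase distances on the logit scale, and so do all their compositions.

Three questions are left open. The proofs give no bound on the number of steps needed for a given accuracy. Theorems 2 and 3 do not identify which variables with $\Pr(N=1)=0$ and $E[N]=\infty$ have universal maxima, minima and precursors. And when $\mathcal{N}$ neither contains $N_I$ nor is closed under pgf composition, the combined extension may generate a proper subgroup of $G_{\mathcal{N}}$, which is not studied here.

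\section*{Appendix 1: Proof of Proposition 2 in Section 3}

Let $\mathcal{P}$ be the set of $C^1$ maps with positive derivative, from an open subinterval of $(0,1)$ into $(0,1)$, that are $C^1$ limits of elements of $G$ on each compact subinterval of their domain. This set is closed under restrictions, compositions and inverses, and under $C^1$ limits on compact intervals when the limit has positive derivative.

Let $\mu=w'(p)\in(0,1)$, and let $B$ be the open interval of points attracted to $p$ by $w$. By Koenigs' theorem and the functional equation, there is an analytic diffeomorphism $\xi$ of $B$ onto $\mathbb{R}$ with $\xi\circ w=\mu\xi$. We use $\xi$ to identify $B$ with $\mathbb{R}$, so that $p=0$ and $w(x)=\mu x$.

\emph{Step 1: $\mathcal{P}$ contains all the translations of $\mathbb{R}$.}

Let $u_n$ be the sequence in (A3). By (A1), after conjugating it by a fixed element of $G$, it converges to the identity in $C^1$ on an interval $V=(-\delta,\delta)$.

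One can assume that $u_n(0)\ne0$ for all $n$. If infinitely many $u_n$ move $0$, pass to a subsequence. Otherwise, discard the ones that do, and use (A1) to choose $v\in G$ with $q=v(0)\in(0,\delta)$. Since $u_n$ is analytic and is not the identity, it moves $\mu^kq$ for some $k=k(n)\ge0$. The map $\tilde u_n=w^{-k}u_nw^k$ then moves $q$. It fixes $0$ and has derivative $u_n'(\mu^kx)$, so $\tilde u_n\to id$ in $C^1$ on $V$. Hence $v^{-1}\tilde u_nv$ moves $0$ and tends to the identity in $C^1$ near $0$, and it can replace $u_n$.

Since $0\neq u_n(0)\to0$, there are integers $k_n\to\infty$ with $\mu<\mu^{-k_n}|u_n(0)|\le1$. Along a subsequence, $\mu^{-k_n}u_n(0)\to a\ne0$. The derivative of $w^{-k_n}u_nw^{k_n}$ is $u_n'(\mu^{k_n}x)$, which tends to $1$ uniformly on compact subsets of $\mathbb{R}$. Therefore the translation by $a$ is in $\mathcal{P}$. Conjugating by powers of $w$ and iterating gives the translations by all integer multiples of $\mu^ja$, and these are dense.

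\emph{Step 2: vector fields with flows in $\mathcal{P}$.}

For an open interval $D\subset\mathbb{R}$ and a smooth $Z:D\to\mathbb{R}$, let $\phi_Z^s$ be the time $s$ map of the equation $\dot x=Z(x)$, defined at the points whose trajectory stays in $D$ up to time $s$. Let $\mathcal{V}(D)$ be the set of $Z$ such that $\phi^s_Z\in\mathcal{P}$ for every real $s$ for which its domain is not empty. By Step 1, the constant $1$ is in $\mathcal{V}(\mathbb{R})$. Moreover:
\begin{enumerate}\vspace{-.3cm}
\item[(a)] If $Z\in\mathcal{V}(D)$ and a smooth $\gamma\in\mathcal{P}$ maps an open interval $D'\subset\mathbb{R}$ into $D$, then $\gamma^*Z=(Z\circ\gamma)/\gamma'$ is in $\mathcal{V}(D')$, because its flow is a restriction of $\gamma^{-1}\phi_Z^s\gamma$.
\item[(b)] Let $Z_n\in\mathcal{V}(D_n)$, with each compact subset of $D$ contained in $D_n$ for large $n$. If $Z_n$ converges to a smooth $Z$ in $C^2$ on compact subsets of $D$, then $Z\in\mathcal{V}(D)$, because the flows converge in $C^1$.
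\item[(c)] $\mathcal{V}(D)$ is a vector space. Indeed $\phi^s_{cZ}=\phi_Z^{cs}$, and by the Lie-Trotter formula $(\phi_Z^{s/n}\phi_W^{s/n})^n\to\phi^s_{Z+W}$ in $C^1$ on compact subsets of the domain of the limit.
\item[(d)] If $Z,W\in\mathcal{V}(D)$, then $[Z,W]=ZW'-WZ'\in\mathcal{V}(D)$. This follows from (a)--(c), because $[Z,W]$ is the limit of $((\phi_Z^s)^*W-W)/s$ as $s\to0$.
\end{enumerate}\vspace{-.3cm}

\emph{Step 3: if $Z\in\mathcal{V}(D)$ is analytic and $Z^{(j)}(x_0)\ne0$ at some $x_0\in D$, then $x^j\in\mathcal{V}(\mathbb{R})$.}

By Step 1 and (a) one can take $x_0=0$. Let $\sum a_ix^i$ be the Taylor series of $Z$. By induction on $j$, every $x^i$ with $i<j$ and $a_i\ne0$ is in $\mathcal{V}(\mathbb{R})$, and so $\tilde Z=Z-\sum_{i<j}a_ix^i$ is in $\mathcal{V}(D)$. The function $\mu^{-kj}\tilde Z(\mu^kx)$ is a multiple of $(w^k)^*\tilde Z$, and hence it is in $\mathcal{V}(\mu^{-k}D)$. As $k\to\infty$ it converges to $a_jx^j$, with all its derivatives, on compact sets. Now apply (b).

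\emph{Step 4: if $x^j\in\mathcal{V}(\mathbb{R})$ for some $j\ge3$, then $G$ is universal.}

The identities $[1,x^i]=ix^{i-1}$ and $[x^2,x^i]=(i-2)x^{i+1}$ show that $\mathcal{V}(\mathbb{R})$ contains all polynomials. By (b) it contains all smooth functions.

Let $J$ and $\gamma$ be as in Definition 2. By approximation, one can assume that $\gamma$ is smooth on a neighborhood of $J$. After conjugating by an element given by (A1), both $J$ and $\gamma(J)$ lie in $B=\mathbb{R}$. After composing with a translation, $\gamma(J)$ lies strictly to the right of $J$. Take $T$ larger than the length of $J$. There is a smooth diffeomorphism $\chi$ of $\mathbb{R}$ such that $\chi(x)=x$ and $\chi(x+T)=\gamma(x)$ for $x$ near $J$. Near $J$ one has $\gamma(x)=\chi(\chi^{-1}(x)+T)$, which is the time $T$ map of $Z=\chi'\circ\chi^{-1}$. Hence $\gamma$ is a $C^1(J)$ limit of elements of $G$.

\emph{Step 5: some $x^j$ with $j\ge3$ is in $\mathcal{V}(\mathbb{R})$.}

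Assume the contrary. By Step 3, every analytic element of every $\mathcal{V}(D)$ is a polynomial of degree at most $2$.

Let $v\in G$ map an open interval $D\subset B$ into $B$. We claim that $v$ is a M\"obius map on $D$. The function $Z_0=1/v'=v^*1$ is in $\mathcal{V}(D)$. If it is constant, $v$ is affine. Otherwise $x\in\mathcal{V}(\mathbb{R})$ by Step 3, so $Z_1=v/v'\in\mathcal{V}(D)$, and $v=Z_1/Z_0$. If $Z_0$ and $Z_1$ have degree at most $1$, the claim holds. Otherwise $x^2\in\mathcal{V}(\mathbb{R})$, and $Z_2(x)=v(x)^2/v'(x)$ is also a polynomial of degree at most $2$. Writing $v=P_1/P_2$ in lowest terms gives $Z_2P_2^2=Z_0P_1^2$. Thus $P_2^2$ divides $Z_0$ and $P_1^2$ divides $Z_2$, and both $P_1$ and $P_2$ have degree at most $1$.

Consider now the charts $\xi\circ v:v^{-1}(B)\to\mathbb{R}$, for $v\in G$. By the claim, any two of them differ by a M\"obius map on the interval where both are defined. By (A1), every compact subinterval of $(0,1)$ lies in the domain of one of them. Exhausting $(0,1)$ by compact intervals, and correcting each new chart by a M\"obius map, one obtains a continuous injection $\Xi$ of $(0,1)$ into the circle $\mathbb{R}\cup\{\infty\}$ that differs from each chart by a M\"obius map. The composition of a chart with $g\in G$ is again a chart, and so $\Xi\circ g\circ\Xi^{-1}$ is a M\"obius map for every $g\in G$.

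The image of $\Xi$ is an open arc. These M\"obius maps preserve the arc and its orientation, and so they fix its endpoints. Placing one endpoint at $\infty$, the group $G$ acts by affine maps on a half-line or on the whole line. On a half-line they are all dilations about the finite endpoint. On the whole line the generators have no fixed points and are translations, and so are all the elements of $G$. In both cases only the identity has a fixed point, which contradicts (A2).
\hfill{$\square$}

\section*{Appendix 2: Proof of Theorem 2 in Section 5}

Assume that $N$ and $M$ are different from $N_I$, since otherwise the result is trivial. Write $f=h_N$, $g=\overline{h}_M$ and $G=\langle f,g\rangle$. For a positive function $u$, let $e_u(t)=tu'(t)/u(t)$. The map $g$ is concave, so $0<e_g\le1$, and $g'(t)=h_M'(1-t)$ is convex and decreasing. We need four lemmas.

\begin{lemma}
If $\Pr(N=1)=0$ and $m=E[M]<\infty$, then $G$ is universal.
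\end{lemma}
{\sl Proof:} Since $1<m<\infty$ and $\Pr(M=0)=0$, the Seneta-Heyde theorem (Athreya and Ney, 1972, Section I.10) gives a random variable with values in $(0,\infty)$ whose Laplace transform satisfies $\psi(ms)=h_M(\psi(s))$. When $M$ is constant, one takes $\psi(s)=e^{-s}$. Then $\varphi=1-\psi$ is a concave analytic diffeomorphism of $(0,\infty)$ onto $(0,1)$, with $\varphi(ms)=g(\varphi(s))$. So $g$ is a shift for the link $L=-\log\varphi^{-1}$. By concavity,
$$ 1\ge e_\varphi(s)\ge\frac{\varphi(ms)-\varphi(s)}{(m-1)\varphi(s)}=\frac{1}{m-1}\left(\frac{g(\varphi(s))}{\varphi(s)}-1\right), $$
and the right hand side tends to $1$ as $s\to0$. With $s=e^{-x}$ and $\tilde s=\varphi^{-1}(f(\varphi(s)))$ one has $f_L'(x)=e_f(\varphi(s))\,e_\varphi(s)/e_\varphi(\tilde s)$. As $x\to\infty$ this tends to the smallest value taken by $N$, which is at least $2$. Apply Proposition 3 with $f$ and $g$ interchanged.
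\hfill{$\square$}

In the other three lemmas it is assumed that $\Pr(N=1)>0$, and $L=-\log K$ is the link of $f$. By (\ref{slope}), $g_L'(x)=e_g(t)(1+o(1))$ as $x=L(t)\to\infty$.

\begin{lemma}
Either $g$ is an $L$-shift, or $g_L'(x)\ne1$ for all large $x$.
\end{lemma}
{\sl Proof:} By (\ref{slope}), $g_L'=1$ exactly at the zeros of $\Delta(t)=\rho(t)g'(t)-\rho(g(t))$. There are three cases.

Assume first that $E[M^2]=\infty$. Write $g(t)=tQ(t)$, where $Q(t)=\sum_{j\ge0}a_j$ and $a_j=\Pr(M>j)(1-t)^j$. Since $t^2g'(t)\le tg(t)\le g(t)^2$,
$$ \Delta(t)=tg'(t)-g(t)+O(g(t)^2)=t^2\left(Q'(t)+O(Q(t)^2)\right). $$
As $t\to0$, $|Q'(t)|\to\sum_j j\Pr(M>j)=\infty$. For any integer $r\ge1$,
$$ \Big(\sum_{j\ge r}a_j\Big)^2\le2\sum_{j\ge r}a_j\sum_{i=r}^ja_i\le2\Pr(M>r)\sum_{j\ge r}ja_j\le2\Pr(M>r)\,|Q'(t)|. $$
The first $r$ terms of $Q$ add up to at most $r$, so $\limsup_{t\to0}Q(t)^2/|Q'(t)|\le2\Pr(M>r)$ for every $r$. Hence $Q(t)^2=o(|Q'(t)|)$, and $\Delta<0$ near $0$.

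Assume next that $E[M^j]<\infty=E[M^{j+1}]$ for an integer $j\ge2$. Then $g$ is of class $C^j$ on $[0,1)$, while $g^{(j+1)}$ has constant sign and tends to $\pm\infty$ at $0$. Write $g=P+R$, where $P$ is the Taylor polynomial of degree $j$ at $0$, so that $R=o(t^j)$ and $R'=o(t^{j-1})$. Then
$$ \Delta=\Delta_P+(tR'-R)+o(t^{j+1}), $$
where $\Delta_P=\rho P'-\rho\circ P$ is analytic at $0$. The middle term is $o(t^j)$. It equals $\int_0^tsR''(s)\,ds$, and since $R^{(i)}(0)=0$ for $i\le j$ and $R^{(j+1)}\to\pm\infty$, it satisfies $|tR'-R|/t^{j+1}\to\infty$. If $\Delta_P$ vanishes at $0$ to order at most $j$, the first term dominates. Otherwise the middle term does. Either way $\Delta(t)\ne0$ for small $t>0$.

Finally, assume that all moments of $M$ are finite, so that $g$ is smooth on $[0,1)$, and that the zeros of $\Delta$ accumulate at $0$. Then the Taylor series of $\Delta$ at $0$ vanishes. Since
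$$ \left(\frac{K\circ g}{K}\right)'(t)=\frac{K'(g(t))\,K'(t)}{K(t)^2}\,\Delta(t), $$
the Taylor series of $(K\circ g)/K$ reduces to the constant $m=E[M]$. So $g$ has the same Taylor series as $K^{-1}(mK)$, and that series converges near $0$. Its coefficients are $\pm E\binom{M}{i}$ for $i\ge1$, and therefore $E[(1+s)^M]=\sum_iE\binom{M}{i}s^i<\infty$ for some $s>0$. Thus $g$ is analytic at $0$ and equals $K^{-1}(mK)$, which is an $L$-shift.
\hfill{$\square$}

\begin{lemma}
Let $t_n\to0$ be such that $g'(t_n/2)/g'(t_n)$ is bounded, and let $x_n=L(t_n)$. Then for some $\delta>0$, along a subsequence, $g_L'(x_n+s)/g_L'(x_n)$ converges uniformly on $|s|\le\delta$ to a positive function.
\end{lemma}
{\sl Proof:} As functions of $\lambda\in[1/2,2]$, the ratios $g'(\lambda t_n)/g'(t_n)$ are convex, the ratios $g(\lambda t_n)/g(t_n)$ are concave, and both are uniformly bounded. Along a subsequence both converge uniformly on $[3/4,3/2]$ to continuous functions equal to $1$ at $\lambda=1$. So $e_g(\lambda t_n)/e_g(t_n)$ converges uniformly near $\lambda=1$ to a positive continuous function. The result follows because $L^{-1}(x_n+s)/t_n\to e^{-s}$ uniformly for bounded $s$.
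\hfill{$\square$}

\begin{lemma}
If $e_g(t)\to0$ as $t\to0$, then $G$ is universal.
\end{lemma}
{\sl Proof:} Here $g_L'\to0$, so (A1) and (A2) hold by Proposition 3, and only (A3) remains. Since $g'$ is decreasing and integrable, $\sum_j2^{-j}g'(2^{-j})<\infty$, and so $g'(2^{-j-1})\le2g'(2^{-j})$ for infinitely many $j$. Lemma 3 then provides $x_n\to\infty$ and $\delta$. From now on we work on the scale $x$ and drop the subscript $L$, so that $f(x)=x+\tau$ with $\tau>0$.

Let $\gamma=g^{-1}$, whose derivative tends to $\infty$. Fix an interval $W=[y_0,y_0+\tau+1]$ and constants $\Lambda$ and $C$ such that $2\le\gamma'\le\Lambda$ and $|(\log\gamma')'|\le C$ on $W$. An interval of length less than $1$ can be moved into $W$ by a power of $f$, and then expanded by $\gamma$. The length of $I_n=g([x_n-\delta,x_n+\delta])$ tends to $0$. Apply that operation to $I_n$ until its length first reaches $1$. This takes $r=r_n\to\infty$ steps, and it defines an element
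$$ z_n=\gamma f^{c_1}\gamma f^{c_2}\cdots\gamma f^{c_r} $$
of $G$ such that $z_n(I_n)$ lies in $\gamma(W)$ and has length between $1$ and $\Lambda$. Distances at least double at each step, so the chain rule gives the usual distortion bound
$$ |\log z_n'(y)-\log z_n'(\tilde y)|\le C|z_n(y)-z_n(\tilde y)|\le C\Lambda, \qquad y,\tilde y\in I_n. $$

Let $V_n(s)=z_n(g(x_n+s))$ for $|s|\le\delta$. By this bound and Lemma 3, the oscillation of $\log V_n'$ is bounded. Given the length of $z_n(I_n)$, the $V_n'$ are then bounded above and away from $0$, and the same two facts show that the $\log V_n'$ are equicontinuous. Hence a subsequence of $V_n$ converges in $C^1$ to a map with positive derivative. Put $a_n=\lfloor x_n/\tau\rfloor$ and $v_n=z_ngf^{a_n}$. Along a further subsequence $x_n-a_n\tau$ converges, and $v_n$ converges in $C^1$ on a fixed interval to a map with positive derivative. If no element of $G$ occurs infinitely often among the $v_n$, one can take them to be distinct, and then $v_n^{-1}v_{n+1}$ gives (A3).

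To check this, write $u\succeq v$ when $u(x)\ge v(x)$ for all large $x$. This relation is preserved by composition on either side. Since $\gamma'\to\infty$, for every integer $c$ one has
$$ f^c\gamma\succeq\gamma f^{-1}, \qquad \gamma\succeq f^c\succeq\gamma^{-1}. $$
Using the first relation from left to right in $z_n$ gives $z_n\succeq\gamma^{r_n}f^c$ for some integer $c$, and then the second gives $v_n\succeq\gamma^{r_n-3}$. On the other hand, a word $v$ of length $k$ in $f^{\pm1}$ and $g^{\pm1}$ satisfies $\gamma^k\succeq v$. Since $\gamma(x)>x$ for large $x$, the equality $v_n=v$ forces $r_n\le k+3$, which holds for finitely many $n$ only.
\hfill{$\square$}

{\sl Proof of Theorem 2:} Conjugation by $t\mapsto1-t$ turns $(h_N,\overline{h}_M)$ into $(\overline{h}_N,h_M)$, so $N$ and $M$ can be interchanged. One can therefore assume that $\Pr(N=1)>0$ or $E[M]<\infty$. If $\Pr(N=1)=0$, then $G$ is universal by Lemma 1.

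Let $\Pr(N=1)>0$. If $g$ is an $L$-shift, it commutes with $f$. If not, $g_L'\ne1$ for large $x$ by Lemma 2. When $e_g\to0$, Lemma 4 applies. Otherwise there are $t_n\to0$ such that $e_g(t_n)$, and hence $g_L'(L(t_n))$, has a positive limit. By concavity,
$$ g'(t_n/2)\le2g(t_n)/t_n=2g'(t_n)/e_g(t_n), $$
and so Lemma 3 and Proposition 3 show that $G$ is universal.

Now let $M=N$. If $N$ is auto-reversible, $G$ is cyclic and is not universal. Conversely, if $G$ is not universal, the argument above shows that $f$ and $g$ are both $L$-shifts. Then $1-fg(1-t)=gf(t)=fg(t)$, and so $fg(1/2)=1/2$. A shift with a fixed point is the identity, and hence $N$ is auto-reversible.
\hfill{$\square$}

\section*{Appendix 3: Proof of Theorem 3 in Section 5}

The variable $N$ will have a very sparse support, which makes $\overline{h}_N$ look like a staircase near $0$. The argument is a variant of Klein's ping-pong argument.

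Let $N$ take the values $n_1<n_2<\cdots$, with $q_j=\Pr(N\ge n_j)$. Fix $n_1=k=1000$, $q_1=1$ and $q_2=1/10$, and write $f=h_N$ and $g=\overline{h}_N$. Whatever the remaining choices, $0.9\,t^k\le f(t)\le t^k$. It follows that $b(t)=-\lim_mk^{-m}\log f^m(t)$ exists and satisfies
$$ b(f(t))=k\,b(t), \qquad 0\le b(t)+\log t\le\frac{\log(10/9)}{k-1}<0.001. $$
It also follows that $fg(1/2)\ge0.9(1-2^{-k})^k>1/2$. Since $gf(1/2)=1-fg(1/2)$, the maps $f$ and $g$ do not commute.

Let $a$ be the solution of $f(1-a)=a$, so that $g(a)=1-a$. Since $f(0.99)<10^{-4}$, one has $a<0.01$. From now on we remove from $(0,1)$ the orbit of $a$ under $\langle f,g\rangle$, which is countable and symmetric about $1/2$. Let $S=(a,1-a)$. Every $t<a$ equals $f^m(s)$, and every $t>1-a$ equals $g^m(s)$, for a unique $m\ge1$ and a unique $s\in S$. Put $\pi(t)=s$ in both cases, and $\pi(s)=s$ on $S$. Then $\pi(1-t)=1-\pi(t)$, and
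$$ \pi(f(t))=\pi(t) \ \mbox{ for } t<1-a, \qquad \pi(g(t))=\pi(t) \ \mbox{ for } t>a. $$

For $j\ge2$ one has $q_j(1-(1-t)^{n_j})\le g(t)\le q_j+n_{j-1}t$. Hence $g(t)\in B_j=[q_j/2,2q_j]$ whenever $1/n_j\le t\le q_j/n_{j-1}$. Define $A_1=(q_2/n_1,a)$, and $A_j=(q_{j+1}/n_j,1/n_j)$ for $j\ge2$. Then every $t<a$ either lies in some $A_j$, or is sent by $g$ into some $B_j$.

Assign pairwise disjoint open subintervals of $(1,1.1)$ to the sets $B_3,A_2,B_4,A_3,\ldots$. Choose $q_3,n_2,q_4,n_3,\ldots$ in this order, with $q_{j+1}<q_j/2$ and $n_j>n_{j-1}$, so that $b$ maps each of these sets into $k^mT$, where $T$ is its assigned interval and $m\ge1$ depends on the set. This is possible because, whatever the later choices,
$$ b(B_j)\subset[-\log q_j-1,\,-\log q_j+1], \qquad b(A_j)\subset[\log n_j,\,\log n_j-\log q_{j+1}+1]. $$
The length of each of these intervals is known before its position is chosen, while the length of $k^mT$ tends to infinity with $m$.

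If $b(t)\in k^mT$, then $s=f^{-m}(t)$ has $b(s)\in T$, so $s\in(0.3,0.4)$ and $\pi(t)=s$. Therefore $\pi$ is injective on each of $B_3,A_2,B_4,A_3,\ldots$, and their images are disjoint subsets of $(0.3,0.4)$. On $B_2=[0.05,0.2]$ the map $\pi$ is the identity. On $A_1=(10^{-4},a)$ it equals $f^{-1}$, with values in $(0.99,1)$. By symmetry, $\pi$ is injective on each of the sets $A_j$, $B_j$, $1-A_j$ and $1-B_j$, all their images are pairwise disjoint, and none of these images meets $(0.4,0.6)$.

Build a directed graph with vertex set $S$ as follows. For each $t<a$, join $\pi(t)$ and $\pi(g(t))$ by an edge, which points to $\pi(t)$ if $t$ lies in some $A_j$ and to $\pi(g(t))$ otherwise. Add also the reflection of this edge about $1/2$, which joins $\pi(1-t)$ and $\pi(f(1-t))$. All other applications of $f$ and $g$ preserve $\pi$, so any two points of $S$ in the same orbit are joined by a path, ignoring directions.

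By the injectivity and disjointness just proved, at most one edge points to any vertex, and none points to a vertex in $(0.4,0.6)$. Suppose that a simple path with $r$ edges joined two different points of $(0.4,0.6)$. Its $r$ edges would point to $r$ different interior vertices, and there are only $r-1$ of these. So every orbit other than that of $a$ meets $(0.4,0.6)$ at most once, and is not dense. Since $\Pr(N=1)=0$, Theorem 2 implies that $E[N]=\infty$.
\hfill{$\square$}

\section{Bibliography}

\begin{description}

\item[] Akhmedov, A. (2013). Questions and remarks on discrete and dense subgroups of Diff$(I)$. arXiv:1311.6782.

\item[] Akhmedov, A., Cohen, M.P. (2015). Existence and genericity of finite topological generating sets for homeomorphism groups. arXiv:1508.04604.

\item[] Athreya, K.B., Ney, P.E. (1972). \emph{Branching Processes}. Berlin, Springer.

\item[] Cai, Y. (2023). Vocabulary for universal approximation: a linguistic perspective of mapping compositions. arXiv:2305.12205.

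\item[] Giblin, J., Markovic, V. (2006). Classification of continuously transitive circle groups. \emph{Geometry \& Topology}, 10, 1319-1346.

\item[] Loray, F., Rebelo, J.C. (2003). Minimal, rigid foliations by curves on $\mathbb{CP}^n$. \emph{Journal of the European Mathematical Society}, 5, 147-201.

\item[] Marshall, A.W., Olkin, I. (1997). A new method for adding a parameter to a family of distributions with application to the exponential and Weibull families. \emph{Biometrika}, 84, 641-652.

\item[] Milnor, J. (2006). \emph{Dynamics in One Complex Variable}, 3rd ed. Princeton University Press.

\item[] Nakai, I. (1994). Separatrices for non solvable dynamics on $\mathbb{C},0$. \emph{Annales de l'Institut Fourier}, 44, 569-599.

\item[] Rebelo, J.C. (1999). Ergodicity and rigidity for certain subgroups of Diff$^{\omega}(S^1)$. \emph{Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, 32, 433-453.

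\item[] Sarantsev, A. (2026). Random stability of random variables. arXiv:2603.28093.

\item[] Shaked, M. (1975). On the distribution of the minimum and of the maximum of a random number of i.i.d. random variables. In \emph{Statistical Distributions in Scientific Work}, Vol. I. Dordrecht, Reidel, 363-380.

\item[] Shcherbakov, A.A. (1982). On the density of an orbit of a pseudogroup of conformal mappings and a generalization of the Hudai-Verenov theorem. \emph{Vestnik Moskovskogo Universiteta, Matematika}, no. 4, 10-15.

\item[] Valero, J., Ginebra, J. (2025). On statistical model extensions based on randomly stopped extremes. \emph{SORT}, 49, 43-72.

\item[] Valero, J., Ginebra, J. (2026). Stopping models closed under pgf composition, and the stability of randomly stopped model extensions. arXiv:2609.30106.

\item[] Voorn, W.J. (1987). Characterization of the logistic and loglogistic distributions by extreme value related stability with random sample size. \emph{Journal of Applied Probability}, 24, 838-851.

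\end{description}

\end{document}
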